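\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{defin}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{Two Tangent Planes Explain Why Slingshot Stepsizes Converge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shugart and Altschuler proved that gradient-descent-ascent solves smooth convex-concave min-max problems when it is run with a randomized ``slingshot'' schedule containing negative stepsizes. Their proof for the full stepsize range rests on a fourteen-term certificate verified by computer algebra. They also give an elementary argument, which covers a smaller range with weaker constants.

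We give a short elementary proof for the full range, with the original constants, in both the convex-concave and the strongly-convex-strongly-concave settings. The idea is to compare the tangent planes at two consecutive iterates by evaluating both at the following iterate. This splits the effect of two steps into three terms: one is small by smoothness, one is non-positive by convexity-concavity, and one has mean zero. The proof shows that a pair of slingshot steps behaves on average like an inexact proximal point step. As a by-product, we obtain an $\mathcal{O}(1/T)$ bound on the expected restricted duality gap.
\end{abstract}

\section{Introduction}\label{sec:intro}

We study unconstrained min-max problems
\begin{equation}\label{eq:minmax}
\min_{x\in\R^{d_x}}\ \max_{y\in\R^{d_y}}\ f(x,y)
\end{equation}
with an $L$-smooth, convex-concave objective. The most basic first-order method for~\eqref{eq:minmax} is gradient-descent-ascent (GDA), which updates $z_t=(x_t,y_t)$ by
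\begin{equation}\label{eq:gda}
x_{t+1}=x_t-\alpha_t\nabla_x f(z_t),\qquad y_{t+1}=y_t+\beta_t\nabla_y f(z_t).
\end{equation}
With non-negative stepsizes, GDA already fails on $f(x,y)=xy$. The classical remedies therefore change the update rule~\cite{Kor76,Pop80}.

Shugart and Altschuler~\cite{SA25} discovered that it is enough to change the stepsizes. Their \emph{slingshot schedule} (Definition~\ref{def:steps}) tosses one coin per pair of iterations and uses stepsizes in $\{h,0,-h\}$. For every $0<h<1/(3L)$ and every saddle point $z^*$, they proved that
\begin{equation}\label{eq:intro-cc}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(z_{2t})\|^2\le\frac{2\|z_0-z^*\|^2}{h^2(1-3Lh)T}.
\end{equation}
If $f$ is $\mu$-strongly-convex-strongly-concave and $0<h\le 1/(3L)$, they also proved that
\begin{equation}\label{eq:intro-scsc}
\E\|z_{2T}-z^*\|^2\le(1-h\mu)^T\|z_0-z^*\|^2.
\end{equation}
Both bounds come from one inequality for a pair of steps~\cite[Lemma~4.3]{SA25}. Its proof writes the slack as a sum of six co-coercivity terms, one Lipschitz term, and seven squares whose coefficients are rational functions of $h$ and $\mu$. The resulting identity is checked by a Mathematica script~\cite[\S B.4]{SA25}.

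\subsection{Contribution: the full result from a three-term identity}\label{ssec:contribution}

We prove~\eqref{eq:intro-cc}, \eqref{eq:intro-scsc}, and the underlying two-step inequality for the same algorithm, under the same assumptions, and with the same stepsize range and constants. The argument is in \S\ref{ssec:proof}. It uses only the definition of strong convexity, the first-order Taylor bound, and $\|a-b\|^2\le2\|a\|^2+2\|b\|^2$. There are no multipliers to choose and no certificate to expand.

Our subject is this general convergence result. The paper~\cite{SA25} also gives different, Chebyshev-based schedules for the special cases of bilinear and quadratic objectives. Those have short spectral analyses, which we do not revisit.

\paragraph{Key insight: evaluate at the end of the pair.}
Place the saddle point at the origin. Any move from $z$ to $z'$ satisfies
\begin{equation}\label{eq:cosine}
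\|z'\|^2=\|z\|^2-\|z'-z\|^2+2\ip{z'-z}{z'}.
\end{equation}
Hence a pair of steps makes progress if $\ip{z_2-z_0}{z_2}$ is small compared to $\|z_2-z_0\|^2$. The two steps use $\nabla f(z_0)$ and $\nabla f(z_1)$ with opposite signs, so this inner product contains the \emph{difference} of the tangent planes at $z_0$ and $z_1$, evaluated at $z_2$. Both planes approximate the same number $f(z_2)$, so their difference is of second order. The remaining terms are non-positive or have mean zero.

\subsection{Illustration on a bilinear problem}\label{ssec:bilinear}

Take $f(x,y)=xy$. An ordinary GDA step with $\alpha_t=\beta_t=h$ is orthogonal to $z$. Thus $\ip{z'-z}{z'}=\|z'-z\|^2$, and by~\eqref{eq:cosine} the iterate moves outward. A slingshot pair instead sends $(x,y)$ to
\[
z'=\big((1-h^2)x,\ y+hx\big)\qquad\text{or}\qquad z'=\big(x-hy,\ (1-h^2)y\big)
\]
with equal probability. The corresponding values of $\ip{z'-z}{z'}$ are $hxy+h^4x^2$ and $-hxy+h^4y^2$. The terms $\pm hxy$ cancel on average, leaving $\frac{h^4}{2}\|z\|^2$. For small $h$, this is much less than $\E\|z'-z\|^2=\frac{h^2+h^4}{2}\|z\|^2$. Our proof finds the same cancellation for general $f$.

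\subsection{Related work}\label{ssec:related}

\paragraph{Analyses of slingshot stepsizes.}
The only earlier proofs that we know are the two in~\cite{SA25}; see Table~\ref{tab:proofs}. The certificate described above was guided by performance estimation~\cite{DT14}. The elementary argument in~\cite[\S4.3]{SA25} is the closest to ours. It expands the distance around $z_1$ and then separately estimates a gradient norm and a difference of function values. For $\mu=0$, this replaces $1-3Lh$ by $1-6Lh-2L^2h^2$. That factor is negative at $h=2/(9L)$, the stepsize that optimizes~\eqref{eq:intro-cc}.

We retain three ingredients from~\cite{SA25}: the reduction to two-step progress, the use of convexity-concavity through the points $(x^*,y_1)$ and $(x_1,y^*)$, and the averaging of $\|z_1-z^*\|^2$ over the coin. The new ingredients are the identity~\eqref{eq:identity} and the length comparison~\eqref{eq:lengths}. Together they replace both the separate estimates and the certificate.

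\begin{table}[t]
\centering\small
\caption{Proofs of two-step progress. The factor multiplies $\frac{h^2}{2}\|\nabla f(z_0)\|^2$ in the guaranteed decrease of the squared distance, here for $\mu=0$.}\label{tab:proofs}
\medskip
\begin{tabularx}{\linewidth}{l l >{\raggedright\arraybackslash}X l}
\toprule
Proof & Factor & Method & Verification\\
\midrule
\cite[\S4.3]{SA25} & $1-6Lh-2L^2h^2$ & Separate gradient and function estimates & By hand\\
\cite[\S B.4]{SA25} & $1-3Lh$ & Fourteen-term certificate & Computer algebra\\
\S\ref{ssec:proof} & $1-3Lh$ & Tangent planes compared at $z_2$ & By hand\\
\bottomrule
\end{tabularx}
\end{table}

\paragraph{Proximal methods.}
Our tools are classical. Evaluating a linear model at the new iterate is standard in the analysis of proximal gradient methods~\cite{BT09}, and~\eqref{eq:identity} is a relative of the three-point identity of Chen and Teboulle~\cite{CT93}. Treating an explicit algorithm as an inexact proximal point method~\cite{Roc76} is a well-established approach to extragradient and optimistic methods~\cite{SS99,Nem04,MOP20}.

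\paragraph{Other asymmetric methods.}
Later work uses asymmetry between $x$ and $y$ to separate quadratic min-max problems from variational inequalities~\cite{SA25b}, and to prove convergence of alternating GDA with negative momentum~\cite{SWA26}. The latter proof concerns a different algorithm and relies on a certificate found by semidefinite programming.

\section{Preliminaries}\label{sec:prelim}

Norms are Euclidean, and $z=(x,y)$. We assume throughout that $f$ is \emph{$L$-smooth}, meaning that $\nabla f$ is $L$-Lipschitz. The \emph{tangent plane} at the iterate $z_i$ is the affine function
\[
\ell_i(z):=f(z_i)+\ip{\nabla f(z_i)}{z-z_i}.
\]
Integrating the gradient along the segment from $z_i$ to $z$ gives the Taylor bound
\begin{equation}\label{eq:taylor}
|f(z)-\ell_i(z)|\le\int_0^1 Ls\,\|z-z_i\|^2\,ds=\frac L2\|z-z_i\|^2 .
\end{equation}

For $\mu\ge0$, a differentiable function $\phi$ is \emph{$\mu$-strongly convex} if
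\[
\phi(u)\ge\phi(v)+\ip{\nabla\phi(v)}{u-v}+\frac\mu2\|u-v\|^2\qquad\text{for all }u,v.
\]
We call $f$ \emph{$\mu$-strongly-convex-strongly-concave} if all the functions $f(\cdot,y)$ and $-f(x,\cdot)$ have this property. The case $\mu=0$ is \emph{convexity-concavity}, and~\eqref{eq:taylor} forces $\mu\le L$. For such $f$, the \emph{saddle points} are the points $z^*$ with $\nabla f(z^*)=0$. As in~\cite{SA25}, we assume that one exists.

\section{Convergence of slingshot stepsizes}\label{sec:main}

We label the two cases of the schedule by a sign, so that one calculation handles both.

\begin{defin}[Slingshot schedule, {\cite[Definition~4.1]{SA25}}]\label{def:steps}
Fix $h>0$. For each $t\ge0$, draw an independent uniform sign $\sigma\in\{+1,-1\}$ and set
\[
(\alpha_{2t},\ \beta_{2t},\ \alpha_{2t+1},\ \beta_{2t+1})=
\begin{cases}
(-h,\ h,\ h,\ 0)&\text{if }\sigma=+1,\\
(h,\ -h,\ 0,\ h)&\text{if }\sigma=-1.
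\end{cases}
\]
\end{defin}

From now on, $z_0$ is an arbitrary point and $z_1,z_2,\dots$ are the GDA iterates under this schedule. For the first pair, define the orthogonal projection $P(x,y):=(x,0)$ if $\sigma=+1$, and $P(x,y):=(0,y)$ if $\sigma=-1$. Then~\eqref{eq:gda} becomes
\begin{equation}\label{eq:pair}
z_1=z_0+\sigma h\nabla f(z_0),\qquad z_2=z_1-\sigma hP\nabla f(z_1).
\end{equation}
We measure the progress of a pair by its net displacement.

\begin{lemma}[Progress in terms of displacement]\label{lem:progress}
Let $f$ be $L$-smooth and $\mu$-strongly-convex-strongly-concave, where $\mu\ge0$, and let $z^*$ be a saddle point. For every $h>0$,
\begin{align}
\E\|z_2-z^*\|^2&\le(1-h\mu)\|z_0-z^*\|^2-(1-3Lh)\,\E\|z_2-z_0\|^2,\label{eq:progress}\\
\E\|z_2-z_0\|^2&\ge\frac{h^2}{2}\|\nabla f(z_0)\|^2.\label{eq:displacement}
\end{align}
\end{lemma}

Since the signs are independent, the lemma applies to each later pair conditionally on the past. For $h\le1/(3L)$, substituting~\eqref{eq:displacement} into~\eqref{eq:progress} therefore gives
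\begin{equation}\label{eq:twostep}
\E\|z_{2t+2}-z^*\|^2\le(1-h\mu)\,\E\|z_{2t}-z^*\|^2-\frac{h^2(1-3Lh)}{2}\,\E\|\nabla f(z_{2t})\|^2,
\end{equation}
which is exactly~\cite[Lemma~4.3]{SA25}.\footnote{For $\mu>0$, the certificate in~\cite[\S B.4]{SA25} passes through a larger, $\mu$-dependent coefficient on the gradient term. That refinement is not part of the lemma or the theorems there, and we do not derive it.} We deduce the two convergence theorems in \S\ref{ssec:cc} and \S\ref{ssec:scsc}, in the same way as~\cite{SA25}, and then prove Lemma~\ref{lem:progress} in \S\ref{ssec:proof}.

\subsection{Convex-concave objectives}\label{ssec:cc}

\begin{theorem}[{\cite[Theorem~4.4]{SA25}}]\label{thm:cc}
Let $f$ be $L$-smooth and convex-concave, with a saddle point $z^*$. If $0<h<1/(3L)$, then for every $T\ge1$,
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(z_{2t})\|^2\le\frac{2\|z_0-z^*\|^2}{h^2(1-3Lh)T}.
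\]
For $h=c/L$ with fixed $c\in(0,1/3)$, the right side is $\mathcal O(L^2\|z_0-z^*\|^2/T)$.
\end{theorem}
\begin{proof}
Sum~\eqref{eq:twostep} with $\mu=0$ over $0\le t<T$. The distances telescope, leaving
\[
\frac{h^2(1-3Lh)}{2}\sum_{t=0}^{T-1}\E\|\nabla f(z_{2t})\|^2\le\|z_0-z^*\|^2.\qedhere
\]
\end{proof}

\subsection{Strongly-convex-strongly-concave objectives}\label{ssec:scsc}

\begin{theorem}[{\cite[Theorem~4.6]{SA25}}]\label{thm:scsc}
Let $f$ be $L$-smooth and $\mu$-strongly-convex-strongly-concave, with $\mu>0$ and saddle point $z^*$. If $0<h\le1/(3L)$, then for every $T\ge0$,
\[
\E\|z_{2T}-z^*\|^2\le(1-h\mu)^T\|z_0-z^*\|^2.
\]
For $h=1/(3L)$, the right side is at most $\varepsilon$ once $T\ge\frac{3L}{\mu}\log\frac{\|z_0-z^*\|^2}{\varepsilon}$.
\end{theorem}
\begin{proof}
Discard the gradient term in~\eqref{eq:twostep} and iterate. For the last claim, use $0\le1-h\mu\le e^{-h\mu}$.
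\end{proof}

\subsection{Proof of the progress lemma}\label{ssec:proof}

Translate the variables and subtract a constant from $f$, so that $z^*=0$ and $f(0)=0$. Write
\[
g:=\nabla f(z_0),\qquad d:=z_2-z_0,\qquad Q:=I-P.
\]
The second step in~\eqref{eq:pair} moves only the block selected by $P$, so $Qz_2=Qz_1$.

\paragraph{Comparing the step lengths.}
By~\eqref{eq:pair}, we have $Qd=\sigma hQg$ and $z_2-z_1=Pd-\sigma hPg$. Since the coin is fair, $\E\|Pg\|^2=\E\|Qg\|^2=\frac12\|g\|^2$. Hence $\E\|d\|^2\ge\E\|Qd\|^2=\frac{h^2}{2}\|g\|^2$, which is~\eqref{eq:displacement}, and
\begin{equation}\label{eq:lengths}
\E\|z_2-z_1\|^2\le2\,\E\|Pd\|^2+2h^2\,\E\|Pg\|^2=2\,\E\|Pd\|^2+2\,\E\|Qd\|^2=2\,\E\|d\|^2 .
\end{equation}

\paragraph{Comparing the tangent planes.}
Use~\eqref{eq:pair} and $Pz_2=z_2-Qz_1$, followed by the rule $\ip{\nabla f(z_i)}{u-v}=\ell_i(u)-\ell_i(v)$. This gives
\begin{align}
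\frac1h\ip{d}{z_2}
&=\sigma\ip{\nabla f(z_0)}{z_2}-\sigma\ip{\nabla f(z_1)}{z_2-Qz_1}\nonumber\\
&=\underbrace{\sigma\big(\ell_0(z_2)-\ell_1(z_2)\big)}_{A}\;+\;\underbrace{\sigma\,\ell_1(Qz_1)}_{B}\;-\;\underbrace{\sigma\,\ell_0(0)}_{C}.\label{eq:identity}
\end{align}

\emph{Smoothness controls $A$.} Compare both planes with $f(z_2)$ using~\eqref{eq:taylor}, and then apply~\eqref{eq:lengths}:
\[
\E A\le\frac L2\,\E\big[\|z_2-z_0\|^2+\|z_2-z_1\|^2\big]\le\frac{3L}{2}\,\E\|d\|^2 .
\]

\emph{Convexity-concavity controls $B$.} Apply the definition first at $z_1$ in the block selected by $P$, and then at the saddle point in the other block:
\begin{equation}\label{eq:convexity}
\begin{aligned}
\sigma=+1:&\qquad B=\phantom{-}\ell_1(0,y_1)\le\phantom{-}f(0,y_1)-\tfrac\mu2\|x_1\|^2\le-\tfrac\mu2\|z_1\|^2,\\
\sigma=-1:&\qquad B=-\ell_1(x_1,0)\le-f(x_1,0)-\tfrac\mu2\|y_1\|^2\le-\tfrac\mu2\|z_1\|^2.
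\end{aligned}
\end{equation}
Since $\E z_1=z_0$, Jensen's inequality gives $\E B\le-\frac\mu2\|z_0\|^2$.

\emph{The coin removes $C$.} The number $\ell_0(0)$ does not depend on $\sigma$, so $\E C=0$.

\medskip
Substituting these three facts into~\eqref{eq:cosine} yields
\[
\E\|z_2\|^2=\|z_0\|^2-\E\|d\|^2+2h\,\E[A+B-C]\le(1-h\mu)\|z_0\|^2-(1-3Lh)\,\E\|d\|^2,
\]
which is~\eqref{eq:progress}. \qed

\section{Connections to the proximal point method}\label{sec:connections}

The proofs of Theorems~\ref{thm:cc} and~\ref{thm:scsc} are now complete. This section interprets the argument and records one further consequence.

\paragraph{An inexact proximal step.}
Let $F:=(\nabla_xf,-\nabla_yf)$, which is monotone for convex-concave $f$. A proximal point step solves the implicit equation $z'=z-\eta F(z')$ with $\eta>0$, and so satisfies $\ip{z'-z}{z'-z^*}\le0$. The bounds on $A$, $B$, and $C$ show that a slingshot pair satisfies the same inequality in expectation, up to a relative error:
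\[
\E\ip{z_2-z_0}{z_2-z^*}\le\frac{3Lh}{2}\,\E\|z_2-z_0\|^2 .
\]
The constant arises as $3=1+2$. The tangent plane at $z_0$ contributes $1$, and the tangent plane at $z_1$ contributes $2$ through~\eqref{eq:lengths}.

\paragraph{Restricted duality gap.}
Proximal-type inequalities typically also bound the duality gap of an averaged point~\cite{Nem04}. The study of restricted gaps for slingshot stepsizes is suggested in~\cite[\S1.5]{SA25}, and the identity~\eqref{eq:identity} gives such a bound. Define
\[
(\hat x_t,\hat y_t):=z_{2t}-hF(z_{2t}),\qquad(\bar x,\bar y):=\frac1T\sum_{t=0}^{T-1}(\hat x_t,\hat y_t).
\]
These points are not GDA iterates, but computing them requires no additional gradients.

\begin{prop}[Expected restricted gap]\label{prop:gap}
In the setting of Theorem~\ref{thm:cc}, let $D:=\|z_0-z^*\|$. For every $R>0$,
\[
\E\Big[\max_{\|(x,y)-z^*\|\le R}\big(f(\bar x,y)-f(x,\bar y)\big)\Big]\le\frac{1}{hT}\left((D+R)^2+\frac{2DR}{\sqrt{1-3Lh}}\right).
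\]
\end{prop}

The proof applies~\eqref{eq:identity} with the origin at an arbitrary comparison point; see Appendix~\ref{app:gap}.

\section{Discussion}\label{sec:discussion}

The identity~\eqref{eq:identity} separates the roles of the assumptions, which may help with questions that this paper does not settle.

\paragraph{Beyond convexity-concavity.}
In Lemma~\ref{lem:progress}, convexity-concavity is used only in~\eqref{eq:convexity}. The lemma therefore holds for every $L$-smooth $f$ that satisfies, for all $z=(x,y)$,
\[
\ip{\nabla_yf(z)}{y-y^*}+\tfrac\mu2\|z-z^*\|^2\le f(z)-f(z^*)\le\ip{\nabla_xf(z)}{x-x^*}-\tfrac\mu2\|z-z^*\|^2 .
\]
This is a min-max analog of (strong) star-convexity. Which natural non-convex-non-concave problems satisfy it?

\paragraph{Deterministic schedules.}
Shugart and Altschuler conjecture that their result can be derandomized. The identity~\eqref{eq:identity} holds for each sign separately, so it applies to deterministic schedules as well. However, the term $C$ would then have to cancel across different pairs, and our argument does not provide this.

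\paragraph{Larger stepsizes and the last iterate.}
We do not claim that $1/(3L)$ is the true threshold for convergence. Nor does our proof give a last-iterate rate when $\mu=0$, since it controls only the sum of the expected squared gradient norms.

\appendix
\section{Proof of Proposition~\ref{prop:gap}}\label{app:gap}

Fix any point $z=(x,y)$, and repeat \S\ref{ssec:proof} with $\mu=0$ and with $z$ in place of $z^*$. The saddle-point property was used only for the last inequality in each line of~\eqref{eq:convexity}. Omit those two inequalities, and note that $y_1=\hat y_0$ if $\sigma=+1$, while $x_1=\hat x_0$ if $\sigma=-1$. In the original coordinates, this gives
\[
\E B\le\tfrac12\big(f(x,\hat y_0)-f(\hat x_0,y)\big).
\]
Let $\E_t$ denote expectation conditional on the signs that determine $z_{2t}$. Since $3Lh<1$, the same argument for pair $t$ yields
\begin{equation}\label{eq:gap-step}
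h\big(f(\hat x_t,y)-f(x,\hat y_t)\big)\le\|z_{2t}-z\|^2-\E_t\|z_{2t+2}-z\|^2 .
\end{equation}
Here $\E_t$ is an average of two values, so on every trajectory~\eqref{eq:gap-step} holds for all $z$ simultaneously.

To maximize over $z$ before taking expectations, we isolate the noise that depends on $z$. This is a standard device in stochastic saddle-point methods~\cite{NJLS09,AFC19}. Translate so that $z^*=0$, and define the martingale differences
\[
m_t:=\|z_{2t+2}\|^2-\E_t\|z_{2t+2}\|^2,\qquad\xi_t:=z_{2t+2}-\E_tz_{2t+2}.
\]
Then $\E_t\|z_{2t+2}-z\|^2=\|z_{2t+2}-z\|^2-m_t+2\ip{\xi_t}{z}$. Sum~\eqref{eq:gap-step} over $t<T$ and apply Jensen's inequality to $f(\cdot,y)$ and $-f(x,\cdot)$. For every $z$ with $\|z\|\le R$, we obtain
\begin{equation}\label{eq:gap-sum}
hT\big(f(\bar x,y)-f(x,\bar y)\big)\le(D+R)^2+\sum_{t<T}m_t+2R\,\Big\|\sum_{t<T}\xi_t\Big\| .
\end{equation}
The right side does not depend on $z$, and $\E m_t=0$. Moreover,
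\[
\Big(\E\Big\|\sum_{t<T}\xi_t\Big\|\Big)^2\le\sum_{t<T}\E\|\xi_t\|^2\le\sum_{t<T}\E\|z_{2t+2}-z_{2t}\|^2\le\frac{D^2}{1-3Lh}.
\]
The first inequality uses Cauchy--Schwarz and the orthogonality of martingale differences. The second holds because the conditional mean minimizes the mean squared error. The third follows by telescoping~\eqref{eq:progress} with $\mu=0$. Maximizing~\eqref{eq:gap-sum} over $z$ and taking expectations proves the proposition. \qed

\end{document}
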